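# The Bethe-Hessian Inside the Bulk: Exact Inertia and Real Non-Backtracking Eigenvalues at Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bethe-Hessian $H_r$ of a sparse random graph when the real parameter $r$ lies inside the bulk of the non-backtracking spectrum. Suppose that the edges are independent, with probabilities between two positive multiples of $1/n$. Let $P$ be the expected adjacency matrix, let $\rho$ be its largest eigenvalue, and fix $\gamma>0$. We prove that with high probability, simultaneously for all $1<r^2\le(1-\gamma)\rho$, the number of non-positive eigenvalues of $H_r$ is at most the number of eigenvalues of $P/r$ above one. This requires no block structure and no margin around zero.

For the degree-corrected block model with bounded weights, positive affinities and class-independent mean degree $c$, we obtain the exact count away from the points $c/\nu_p$, where the $\nu_p$ are the model's eigenvalues. In the above range, real non-backtracking eigenvalues therefore occur near these points and nowhere else. In particular, the parameters $\zeta_p$ of Dall'Amico, Couillet and Tremblay converge to their conjectured values, down to the Kesten–Stigum threshold.

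## 1. Introduction

Two matrices dominate spectral community detection in sparse graphs. One is the non-backtracking matrix $B$, indexed by directed edges. The other is the Bethe-Hessian
$$H_r=(r^2-1)I+D-rA,$$
where $A$ and $D$ are the adjacency and degree matrices. The Ihara–Bass formula, $\det(rI-B)=(r^2-1)^{|\mathcal E|-n}\det H_r$, links them: a real $r\neq\pm1$ is an eigenvalue of $B$ exactly when $H_r$ is singular.

### 1.1 Real Eigenvalues Inside the Bulk

In a sparse block model, all but a few eigenvalues of $B$ lie in a disc of radius $\sqrt\rho+o(1)$, called the *bulk*. Dall'Amico, Couillet and Tremblay (2021) tune $H_r$ inside this disc, at
$$\zeta_p=\min\{r>1:\ \text{the $p$-th smallest eigenvalue of $H_r$ is zero}\}.$$
Their Claim 1 predicts that $\zeta_p\to c/\nu_p$, and that a model with $k$ classes produces no $\zeta_{k+1}$. Their arguments come from statistical physics and attribute the second prediction to the rank of the expected adjacency matrix.

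Since $\zeta_p$ is a *first* zero, it is not enough to exhibit an eigenvalue of $B$ near $c/\nu_p$. All earlier zeros must be excluded, and there are two obstacles.

1. Powers of $B$ do not isolate eigenvalues smaller than the bulk radius.
2. At bounded degree, $H_r$ has positive eigenvalues tending to zero. An estimate with an unspecified $o(1)$ error cannot determine their signs.

### 1.2 Related Work

The spectrum of $B$ outside the bulk was determined by Bordenave, Lelarge and Massoulié (2018), Gulikers, Lelarge and Massoulié (2017), and Stephan and Massoulié (2022).

Saade, Krzakala and Zdeborová (2014) proposed using $H_r$ at the edge of the bulk. In the block model, its negative eigenvalues at that edge (with a margin) and just outside it were counted by Stephan and Zhu (2025) for $c\ge2$, and by Dong and McKenzie (2026a) for $c>1$. Their upper bounds rely on the outliers of $B$ and do not reach inside the disc. Dong and McKenzie (2026b) describe the eigenvectors at the edge using the tree Green function, which we also use in Appendix C.

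Inside the bulk, Coste and Zhu (2021) located the informative real eigenvalue for two classes when degrees grow faster than $\log n$. Le, Levina and Vershynin (2017) prove concentration of regularized Laplacians at bounded degree, but only up to a constant factor. We know of no earlier result excluding real eigenvalues inside the bulk in these models at bounded degree.

### 1.3 Contributions

1. We prove the rank heuristic inside the bulk for every independent-edge graph with probabilities of order $1/n$ (Theorem 1).
2. In the degree-corrected model, we determine the inertia of $H_r$ and the limiting real spectrum of $B$ inside the bulk (Theorem 2 and Corollary 3).
3. We give a proof that reveals the edges one at a time and follows a resolvent which behaves like a supermartingale. Inside the bulk it acquires a strictly negative drift, which opens a spectral gap larger than all error terms.

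All results exclude an arbitrarily small fixed neighbourhood of $\pm\sqrt\rho$. Following a resolvent through low-rank updates is inspired by Batson, Spielman and Srivastava (2012).

Section 2 states the results, Sections 3 and 4 prove them, and Section 5 concludes. Three technical lemmas are proved in the appendices.

### 1.4 Notation

- $s_j(M)$ is the $j$-th smallest eigenvalue of a symmetric matrix $M$, and $M_+$ is its positive part.
- $\preceq$ is the semidefinite order. Matrix errors $O(\cdot)$ are in operator norm.
- Constants in $O(\cdot)$ and $\gtrsim$ do not depend on $n$ or $r$.
- "W.h.p." means with probability $1-o(1)$, and "w.o.p." means with probability $1-O(n^{-5})$.

## 2. The Inertia of $H_r$ Inside the Bulk

### 2.1 Informal Statement of the Main Result

As $r$ increases from $1$ towards $\sqrt\rho$, the Bethe-Hessian starts with one negative eigenvalue. It gains one more each time $r$ passes a value $c/\nu_p$. Elsewhere, no eigenvalue touches zero.

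### 2.2 Model and Setting

**Assumption 1.** The graph $\mathcal G$ has independent edges. The matrix $P=\mathbb EA$ has zero diagonal and satisfies $\kappa_-/n\le P_{ij}\le\kappa_+/n$ for $i\ne j$, with constants $\kappa_\pm>0$.

Let $\rho$ be the largest eigenvalue of $P$. For $\gamma\in(0,1)$, set
$$\mathcal I_\gamma=\{r\in\mathbb R:\ 1<r^2\le(1-\gamma)\rho\}.$$

**Assumption 2 (degree-corrected block model).** Given labels $\sigma_i$ and weights $\theta_i$, the edges are independent with $P_{ij}=\theta_i\theta_jC_{\sigma_i\sigma_j}/n$. All parameters are fixed, and:

1. The labels are i.i.d. with a positive law $\pi$ on $\{1,\dots,k\}$. We write $\Pi=\mathrm{diag}(\pi)$.
2. The weights are i.i.d. in a compact subset of $(0,\infty)$ and independent of the labels, with $\mathbb E\theta=1$ and $\mathbb E\theta^2=\Phi$.
3. $C$ is symmetric with positive entries, $C\Pi\mathbf 1=c\mathbf 1$, and $c\Phi>1$.

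Let $c=\nu_1>\nu_2\ge\dots\ge\nu_k>-c$ be the eigenvalues of $C\Pi$, with eigenvectors $v_p$ orthonormal in $L^2(\pi)$. Put $a_p=\nu_p/c$, $\mu_p=\nu_p\Phi$ and $u_p(i)=\theta_iv_p(\sigma_i)/\sqrt{n\Phi}$. The $u_p$ are asymptotically orthonormal, and
$$P=\sum_p\mu_pu_pu_p^T+O(1/n).$$
Hence $\rho\to c\Phi$. Assumption 1 holds conditionally on the labels and weights.

### 2.3 Main Results

**Theorem 1.** *Under Assumption 1, fix $\gamma\in(0,1)$ and $\varepsilon>0$. W.h.p. the following holds for all $r\in\mathcal I_\gamma$. If $j$ is the number of eigenvalues of $P/r$ larger than $1$, then*
$$s_{j+1}(H_r)>0,\qquad\text{and}\qquad s_{j+1}(H_r)\ge n^{-\varepsilon}\ \text{ when }|r|\ge1+\gamma. \tag{1}$$

**Theorem 2.** *Under Assumption 2, fix $\gamma\in(0,1)$ and $\varepsilon>0$. There is $\gamma'>0$ such that w.h.p., for all $r\in\mathcal I_\gamma$:*

*(a) The bounds (1) hold with $j=\#\{p:ra_p>1-\gamma\}$.*

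*(b) At least $\#\{p:ra_p\ge1+\gamma\}$ eigenvalues of $H_r$ are below $-\gamma'$. Moreover $s_1(H_r)<0$ if $r>1$.*

**Corollary 3.** *Under Assumption 2, let $\mathcal Z=\{c/\nu_p:\ p\ge2,\ \nu_p^2\Phi>c\}$ and $k_+=\#\{p:\nu_p>\sqrt{c/\Phi}\}$. For fixed $\gamma\in(0,1)$ and $\varepsilon>0$, w.h.p.:*

1. *For every $r\in\mathcal I_\gamma$ at distance at least $\gamma$ from $\mathcal Z$, the matrix $H_r$ is invertible and has exactly $\#\{p:r\nu_p>c\}$ negative eigenvalues.*
2. *Every eigenvalue of $B$ in $\mathcal I_\gamma$ is within $o(1)$ of $\mathcal Z$. Every point of $\mathcal Z$ is within $o(1)$ of a real eigenvalue of $B$.*
3. *$\zeta_p=c/\nu_p+o(1)$ for $2\le p\le k_+$, and $s_{k_++1}(H_r)>0$ for all positive $r\in\mathcal I_\gamma$.*
4. *If $2\le p\le k_+$ and $\nu_p$ is simple, then $s_{p-1}(H_{\zeta_p})$ is below a negative constant, and $n^{-\varepsilon}\le s_{p+1}(H_{\zeta_p})=o(1)$.*

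For a supercritical Erdős–Rényi graph, $\mathcal Z$ is empty, so $B$ has no eigenvalue in $\mathcal I_\gamma$. Item 4 corrects the isolation statement of the original claim: the gap above zero vanishes, but more slowly than any power of $n$.

*Proof.* Apply Theorem 2 with arbitrarily small $\gamma$, together with the continuity of $r\mapsto s_p(H_r)$ and the Ihara–Bass formula. This gives everything except the upper bound in item 4.

For that bound, fix $m$. W.h.p. at least $k+1$ components are stars with $m$ leaves. On each, the vector equal to $1$ at the centre and $1/r$ at the leaves has Rayleigh quotient $(r^2-1)/(1+m/r^2)$. Let $m\to\infty$. ∎

## 3. A Resolvent Supermartingale

Write $t=1/r$ and $\lambda=1-|t|$, and set
$$\omega=n^{-1/10000},\quad\Lambda=\log^2n,\quad\delta=\omega^4,\quad\alpha=\frac{\delta}{4\Lambda},\quad\eta=\frac{\delta^4}{\Lambda^2}.$$
In Sections 3.1–3.4, $P$ and $r\in\mathcal I_\gamma$ are deterministic, and $\lambda\ge\omega$.

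For a pair $e=\{i,j\}$, let $E_e$ be the $n\times2$ matrix with columns $e_i,e_j$. Put
$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad h(x)=(I+xJ)^{-1}-I=\frac{x^2I-xJ}{1-x^2}.$$
We use the standard edge decomposition (see Watanabe and Fukumizu, 2009)
$$\mathcal H:=\frac{H_r}{r^2-1}=I+\sum_{e\in\mathcal E}E_eh(t)E_e^T.$$
With $\kappa_t=|t|/(1+|t|)$, we have $h(t)\succeq-\kappa_tI$ and
$$x^T\mathcal Hx=\|x\|^2-\kappa_tx^TDx+\frac{|t|}{1-t^2}\sum_{\{i,j\}\in\mathcal E}\big(x_i-\mathrm{sgn}(t)x_j\big)^2. \tag{2}$$

Our concentration tool is the following form of the matrix Freedman inequality. Let $Z_l$ be symmetric martingale differences of dimension at most $n$, with $\|Z_l\|\le1/\kappa$. With probability at least $1-ne^{-\Lambda}$, all partial sums satisfy
$$\sum Z_l\preceq\kappa\sum\mathbb E[Z_l^2\mid\text{past}]+\frac\Lambda\kappa I. \tag{F}$$
Indeed, $e^x\le1+x+x^2$ on $[-1,1]$. So $\mathrm{tr}\exp\big(\kappa\sum Z_l-\kappa^2\sum\mathbb E[Z_l^2\mid\text{past}]\big)$ is a supermartingale (Tropp, 2011), and the maximal inequality applies.

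In particular, for adapted scalars in $[0,y]$, w.o.p. their sum and the sum of their conditional means are each at most twice the other plus $4y\Lambda$.

### 3.1 Revealing the Graph

*Trials* arrive at rate $N=\binom n2$ during the time interval $[0,1]$. Each trial draws a uniform pair $e$, and then a Bernoulli variable $\xi$ of mean $\tilde P_e=P_e/(1-P_e)$. If $\xi=1$, the edge $e$ is added.

Let $\mathcal G(\tau)$ be the resulting multigraph at time $\tau$, with matrix $\mathcal H(\tau)$. Its edge multiplicities are independent Poisson variables. The multigraph $\mathcal G(1)$ is simple with probability bounded below, and conditionally on this it has the law of $\mathcal G$. It therefore suffices to work with $\mathcal G(1)$.

W.o.p. there are at most $2N$ trials, each vertex is in $O(n)$ trials, and all degrees are at most $\log n$. In particular $\sum\tilde P_eE_eE_e^T=O(1)$, where the sum is over trials.

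To each trial attach the centred variable $X=t(\xi-\tilde P_e)$. Then
$$h(X)=\xi h(t)+t\tilde P_eJ+O(\xi\tilde P_e\lambda^{-2}+\tilde P_e^2).$$
Apply (F), with $\kappa=\sqrt n$ and both signs, to the centred terms $\tilde P_eE_eJE_e^T$. W.o.p., uniformly in $\tau$,
$$I+\sum_{\text{trials up to }\tau}E_eh(X)E_e^T=\mathcal H(\tau)+\tau tP+O(n^{-1/3}). \tag{3}$$

### 3.2 The Process

We build a positive definite matrix that follows the sum in (3). There are two settings, each with a matrix $Q$ and a set $\mathcal V$ of unit test vectors.

- **Setting I** (for Theorem 1). Take $Q=(I-tP)_+-I$, and let $\mathcal V$ consist of the coordinate vectors.
- **Setting II** (for Theorem 2). Take $Q=0$. Besides the coordinate vectors, $\mathcal V$ contains an $o(1)$-net of the unit sphere of $\mathrm{span}(u_1,\dots,u_k)$. The net has at most $\log n$ points and includes each $u_p/\|u_p\|$.

Start from $M=(1+\omega_0)I+Q$. We take $\omega_0=\omega$, except for one use of $\omega_0=\omega/4$ in Appendix B. Throughout, write
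$$\Gamma=M^{-1},\qquad R=(M+\eta I)^{-1},\qquad b_i=Re_i,\qquad q_i=1-\alpha-\Gamma_{ii}.$$

Since $Q^2\preceq t^2P^2$, the rows of $Q$ have norm $O(n^{-1/2})$. Splitting off coordinate $i$ and using $I+Q\succeq0$ gives $x^T(I+Q)x\ge x_i^2-O(n^{-1/2})\|x\|^2$. Thus, in both settings, initially $v^T\Gamma v\le1-\delta$ for all $v\in\mathcal V$.

The process *halts* if $v^T\Gamma v>1-\alpha$ for some $v\in\mathcal V$. Before halting, $q_i\ge0$, $|v^Tb_i|\le1$ and $\|Rv\|^2\le1/\eta$.

Call $i$ and $j$ *close* if $|v^Tb_i|>\alpha$ and $|v^Tb_j|>\alpha$ for some $v\in\mathcal V$. Each vertex is close to at most $2(\alpha^2\eta)^{-2}\le\omega^{-49}$ others. If $i$ and $j$ are not close, then $|R_{ij}|\le\alpha$, because $\max(R_{ii},R_{jj})\ge|R_{ij}|$.

A trial on a close pair is *skipped*, without looking at $\xi$. Any other trial is *kept*, and $M$ is replaced by
$$M'=M+MFYF^TM,$$
where
$$F=RE_e,\qquad K=XJ-\delta\tilde P_eI,\qquad Y=(I+K)^{-1}-I.$$

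**Lemma 4.** *In a kept trial, $M'\succ0$ and*
$$\Gamma'\preceq\Gamma+XFJF^T-\tfrac12\delta\tilde P_eFF^T-\Omega,\qquad\Omega:=\tfrac14X^2\big(q_jb_ib_i^T+q_ib_jb_j^T\big). \tag{4}$$

*Proof.* Let $U=M^{1/2}F$ and $S=I-U^TU$. Since $RMR\preceq R\preceq\Gamma$ and $|R_{ij}|\le\alpha$, we have $\mathrm{diag}(q_i,q_j)\preceq S\preceq I$. Also $\|K\|\le1-\lambda/2$. Therefore
$$I+UYU^T=(I-UU^T)+U(I+K)^{-1}U^T\succeq I/2,$$
which gives $M'\succ0$.

By the Woodbury formula, $\Gamma'=\Gamma+F(I+KS)^{-1}KF^T$. Moreover,
$$(I+KS)^{-1}K=K-KS^{1/2}(I+S^{1/2}KS^{1/2})^{-1}S^{1/2}K\preceq K-\tfrac12KSK.$$
Finally, $KSK\succeq\frac12X^2\mathrm{diag}(q_j,q_i)-\delta^2\tilde P_e^2I$. ∎

Let $\Gamma_l$ denote the state after $l$ trials. Set $\Omega=0$ for skipped trials.

**Proposition 5.** *W.o.p. the process never halts, and:*

*(i) For all $v\in\mathcal V$ and $l\le l'$,*
$$v^T\Gamma_{l'}v+\sum_{l<l''\le l'}v^T\Omega_{l''}v\le v^T\Gamma_lv+\delta/2.$$

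*(ii) $\|\Gamma_l\|\le\omega^{-21}$ for all $l$. Each vertex is in at most $\omega^{-50}$ skipped trials, and at most $\omega^{-51}$ skipped trials produce an edge.*

*(iii) If $\mathcal H^{\rm kept}$ is the matrix of the graph of kept edges, then uniformly in $\tau$,*
$$M(\tau)=\mathcal H^{\rm kept}(\tau)+Q+\tau tP+\omega_0I+O(\omega^2).$$

*Proof.* Sums run over kept trials before halting. When applying (F), we include the current pair in the past.

(i) The centred term $2X(v^Tb_i)(v^Tb_j)$ is bounded by $2\alpha$. Its conditional variance is at most $4\alpha^2\tilde P_e\|F^Tv\|^2$. By (F) with $\kappa=1/(2\alpha)$, its sum from any starting index is at most
$$2\alpha\sum\tilde P_e\|F^Tv\|^2+\delta/2.$$
The first part is absorbed by the $\delta$-term in (4). A union bound over $v$ and $l$ proves (i). Taking $l=0$ gives $v^T\Gamma v\le1-\delta/2$, so the process never halts.

(ii) Let $V=\sum\tilde P_eFF^T$. We have $F^TF\preceq E_e^TRE_e/\eta\preceq I/\eta$. Apply (F) to $XFJF^T$ with $\kappa=\delta\eta/4$, and sum (4):
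$$\Gamma_l+\frac\delta4V\preceq\frac{5\Lambda}{\delta\eta}I. \tag{5}$$
This bounds $\Gamma_l$. A trial is skipped and contains a given vertex with conditional probability at most $\omega^{-49}/N$. Both counts follow from the scalar form of (F).

(iii) We have $MF=E_e-\eta F$. The update therefore differs from $E_eYE_e^T$ by
$$\Xi=-\eta FYE_e^T-\eta E_eYF^T+\eta^2FYF^T.$$
By (5), $\eta^2V\preceq(20\delta^2/\Lambda)I$. From $Y=-K+K(I+K)^{-1}K$, conditionally on the pair,
$$\|Y\|\le2/\lambda,\qquad0\preceq\mathbb EY\preceq O(\tilde P_e/\lambda)I,\qquad\mathbb E\|Y\|^2=O(\tilde P_e/\lambda^2).$$
Consequently,
$$\pm\mathbb E\Xi\preceq O(\tilde P_e/\lambda)\big(\delta E_eE_e^T+\delta^{-1}\eta^2FF^T\big),$$
$$\mathbb E\Xi^2\preceq O(\tilde P_e/\lambda^2)\big(\eta E_eE_e^T+\eta^2FF^T\big).$$
The means thus sum to $O(\delta/\lambda)$, and the variances sum to $O(\delta^2/(\Lambda\lambda^2))$.

Also $\|\Xi-\mathbb E\Xi\|\le12\sqrt\eta/\lambda\le\delta/\Lambda$. So (F) with $\kappa=\Lambda/\delta$, used with both signs, gives $\sum\Xi=O(\delta/\lambda^2)=O(\omega^2)$.

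Replacing $Y$ by $h(X)$ costs another $O(\delta/\lambda^2)$, because $\|Y-h(X)\|\le2\delta\tilde P_e/\lambda^2$. By (ii), the skipped trials contribute to (3) only through their edges, up to $O(n^{-1/3})$. This proves (iii). ∎

### 3.3 The Skipped Edges

Fix a time $\tau$ and a deterministic matrix $Q_*\succeq0$ with trace $O(1)$. With $\Gamma=\Gamma(\tau)$, define
$$Z_0=\Gamma^{1/2}Q_*\Gamma^{1/2},\qquad Z_e=\kappa_t\Gamma^{1/2}E_eE_e^T\Gamma^{1/2}\quad\text{for each skipped edge }e.$$
Since $\Gamma_{ii}\le1$, each skipped edge has $\|Z_e\|\le2\kappa_t\le1-\lambda/2$.

**Lemma 6.** *With probability $1-O(n^{-1/2})$, we have $\sum_{e\ne f}\mathrm{tr}(Z_eZ_f)\le n^{-2/5}$, where the index $0$ is included. In that case every subfamily satisfies*
$$\Big\|\sum Z_e\Big\|\le\max\|Z_e\|+n^{-1/5}.$$

*Proof.* Condition on the times, the pairs, and the outcomes of the kept trials. The skipped outcomes were never inspected, so they remain independent with their original laws.

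By the first two bounds in Proposition 5(ii), the conditional mean of $\sum_{e\neq0}Z_e$ has norm $O(\omega^{-71}/n)$. The sum of traces therefore has conditional mean $O(\omega^{-142}/n)$. Markov's inequality gives the first claim.

For the second, $\sum Z_e$ has the same norm as the block matrix $(Z_e^{1/2}Z_f^{1/2})_{e,f}$. The off-diagonal part of that matrix has Frobenius norm at most $n^{-1/5}$. ∎

### 3.4 The Drift Opens a Gap

The term $\Omega$ in (4) helps only if many $q_j$ are bounded away from zero. This is where being inside the bulk matters. Set $\tau_0=1-\gamma/2$ and $\tau_1=1-\gamma/4$.

**Lemma 7** (Appendix B). *With probability $1-O(n^{-1/2})$, we have $\sum_jq_j\gtrsim n$ throughout $[\tau_0,1]$.*

**Proposition 8.** *Fix $\varepsilon>0$. With probability $1-O(n^{-1/2})$, we have $\|\Gamma\|\le n^\varepsilon$ throughout $[\tau_1,1]$, and for every $v\in\mathcal V$,*
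$$\frac1N\sum_{\text{trials in }[\tau_0,1]}\ \sum_i\min\big((Rv)_i^2,\alpha^2\big)=O(1). \tag{6}$$

*Proof.* Condition on the arrival times and start at $\tau_0$. Stop as soon as the process halts, or $\|\Gamma\|>\omega^{-21}$, or the bound of Lemma 7 fails. Conditional expectations now also average over the pair.

Before stopping, the lower bound on $P$ gives, for every $i$,
$$\sum_{j\text{ not close to }i}t^2\tilde P_{ij}(1-\tilde P_{ij})\,q_j\gtrsim1. \tag{7}$$
Hence $\mathbb E[\mathrm{tr}\,\Omega\mid\text{past}]\gtrsim\mathrm{tr}R^2/N$.

Averaging Proposition 5(i) over the coordinate vectors gives $\sum\mathrm{tr}\,\Omega/n\le2$. Each term is at most $1/(n\eta)$. The scalar form of (F) yields, w.o.p.,
$$\sum\frac{\mathrm{tr}R^2}{nN}=O(1). \tag{8}$$
The same argument proves (6): use $v^T\Omega v$, with each $(v^Tb_i)^2$ replaced by its minimum with $\alpha^2$.

Now fix an even $m\ge4$ and let $\Theta=\mathrm{tr}\,\Gamma^m$. Averaging Lemma 11 of Appendix A and using (7) gives
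$$\mathbb E[\Theta'-\Theta\mid\text{past}]\le-\frac{c_1}N\mathrm{tr}(R^2\Gamma^{m-1})+c_2\frac{\mathrm{tr}R^2}{nN}\mathrm{tr}(R^2\Gamma^{m-2}),$$
with positive constants depending on $m$. The last trace is at most $\Theta$.

For $4\Lambda\le g\le\omega^{-21}$ we have $g/(1+\eta g)^2\ge\Lambda$. Hence $\mathrm{tr}(R^2\Gamma^{m-1})\ge\Lambda\big(\Theta-n(4\Lambda)^m\big)$, and
$$\mathbb E[\Theta'\mid\text{past}]\le\Big(1-\frac{c_1\Lambda}N\Big)\Big(1+2c_2\frac{\mathrm{tr}R^2}{nN}\Big)\Theta+\frac{c_1\Lambda}Nn(4\Lambda)^m.$$

Divide $\Theta$ by the running product of the second factors, and set the result to zero after stopping. W.o.p. there are at least $\gamma N/5$ trials in $[\tau_0,\tau_1]$. After these, the normalized quantity has mean at most
$$n\omega^{-21m}e^{-c_1\gamma\Lambda/5}+n(4\Lambda)^m\le n^2.$$
By (8), the running product is $O(1)$. Markov's inequality and a union bound give $\Theta=O(n^{10})$ throughout $[\tau_1,1]$. Choose $m>11/\varepsilon$. ∎

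### 3.5 The Community Directions

We now work in Setting II. Call $p$ *stable* if $0<ra_p\le1-\gamma/2$. Call a vector *flat* if its entries are bounded by $n^{-1/2}$ times a fixed power of $\log n$.

**Lemma 9** (Appendix C). *Under Assumption 2, Theorem 2(b) holds. There is also a constant $\chi$ with the following property. For each $\varepsilon'>0$, w.h.p., for all $r\in\mathcal I_\gamma$, $\tau\in[\tau_1,1]$ and stable $p$, there is a vector $f_p$ such that $f_p$ and $\mathcal H(\tau)f_p$ are flat and*
$$\|\mathcal H(\tau)f_p-u_p\|\le\varepsilon',\qquad-\varepsilon'\le f_p^Tu_p\le\chi,\qquad|f_p^Tu_{p'}|\le\varepsilon'\quad(p'\ne p).$$

**Proposition 10.** *Let $Q_*=\sum_{p\text{ stable}}t\mu_pu_pu_p^T$. There is a constant $\beta>0$ such that $\|Z_0\|\le1-\beta$ at time $1$. This holds outside an event of probability $o(1)$ that does not depend on $r$, and an event of probability $O(n^{-1/2})$.*

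*Proof.* Let $\varepsilon_1=\min(\gamma/4,1/(2\mu_1\chi))$. By (6), there is a time $\tau\in[1-\varepsilon_1,1]$ at which
$$\sum_i\min\big((Ru_p)_i^2,\alpha^2\big)=O(1)\quad\text{for all }p.$$
At this time only $O(\alpha^{-2})$ entries of $Ru_p$ exceed $\alpha$ in modulus, and all entries are $O(1)$. So, for flat $z$,
$$|z^TRu_p|\le O(\|z\|)+o(1),$$
with a constant independent of $\varepsilon'$.

By Proposition 5(ii)–(iii) and flatness, for stable $p$ the vector $(M+\eta I)f_p$ is within $\omega^{1/2}$ of $(\mathcal H(\tau)+\tau tP)f_p$. Take its inner product with $Ru_{p'}$, whose norm is at most $\omega^{-1/4}$ by Proposition 8. Writing $\chi_p=f_p^Tu_p$, we obtain
$$(1+\tau t\mu_p\chi_p)\,u_p^TRu_{p'}=\chi_p\mathbf 1_{p=p'}+O(\varepsilon').$$

Thus the matrix $\big(\sqrt{t\mu_p\,t\mu_{p'}}\,u_p^TRu_{p'}\big)$, indexed by stable $p,p'$, is within $O(\varepsilon')$ of a diagonal matrix. Its diagonal entries are $x/(1+\tau x)$, with $-O(\varepsilon')\le x\le\mu_1\chi$. By the choice of $\varepsilon_1$, they are at most
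$$\frac{\mu_1\chi}{\mu_1\chi+1/2}=:1-2\beta.$$

Proposition 8 gives $\Gamma\preceq(1+o(1))R$ at time $\tau$. Proposition 5(i), applied on the net, shows that the form of $\Gamma$ on $\mathrm{span}(u_p)$ increases by at most $o(1)$ between times $\tau$ and $1$. Choose $\varepsilon'$ small. ∎

## 4. Proof of the Main Results

Theorem 2(b) is part of Lemma 9. For Theorem 1, use Setting I with $Q_*=0$ and $\beta=1$. For Theorem 2(a), use Setting II with $Q_*$ as in Proposition 10. We may assume that $n^\varepsilon\le\omega^{-1/20}$.

**Small components.** Call a component *large* if it has at least $n^{1/10}$ vertices. Explore a spanning tree of the component of a vertex without querying pairs of already discovered vertices. If the component is not large, it has two further edges with probability $O(n^{-8/5})$. So w.h.p. every such component has at most one cycle.

Such a component can be oriented with all out-degrees $d_i^+\le1$. On it,
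$$x^TH_rx=\sum_{i\to j}(rx_i-x_j)^2+(r^2-1)\sum_i(1-d_i^+)x_i^2,$$
which is positive definite for every $|r|>1$.

**A grid of parameters.** Take a grid of mesh $\omega^4$ in $\{r\in\mathcal I_\gamma:\lambda\ge\omega\}$, including the endpoints. It has $O(\omega^{-4})$ points, so w.h.p. the results of Section 3 hold at all of them.

Put $W=Q+tP-Q_*$. By Proposition 5(iii), at time $1$,
$$\mathcal H+W\succeq M^{1/2}\Big(I-Z_0-\sum_{e\text{ skipped}}Z_e\Big)M^{1/2}-2\omega I, \tag{9}$$
and $M\succeq n^{-\varepsilon}I$ by Proposition 8.

*If $\lambda\ge\omega^{1/2}$*, Lemma 6 and (9) give $s_1(\mathcal H+W)\gtrsim\lambda n^{-\varepsilon}$.

*If $\lambda<\omega^{1/2}$*, we claim that every skipped edge $e=\{i,j\}$ in a large component has $\|Z_e\|\le0.9$. Suppose not. Let $y$ be a top unit eigenvector of $Z_e$, and let $x=\Gamma^{1/2}y$. Then $x^TMx=1$, $\|x\|^2\le n^\varepsilon$ and $x_i^2+x_j^2>1.8$. Every $x_l^2\le\Gamma_{ll}\le1$, so both $x_i^2$ and $x_j^2$ exceed $0.8$.

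By (2) and Proposition 5(iii), the squared differences of $|x|$ across kept edges sum to $O(\lambda n^\varepsilon\log n)$. By Cauchy–Schwarz, $|x|\ge1/2$ within distance $5n^\varepsilon$ of $i$ or $j$ in the kept graph. At most $4n^\varepsilon$ vertices can have $|x|\ge 1/2$, so these balls exhaust the kept components of $i$ and $j$.

Since $e$ lies in a large component, another skipped edge $f$ touches one of these balls. Then $\mathrm{tr}(Z_eZ_f)\ge0.9\kappa_t/4$, which contradicts Lemma 6 and proves the claim.

For $x$ supported on large components, only skipped edges in those components enter (9). Hence $x^T(\mathcal H+W)x\gtrsim n^{-\varepsilon}\|x\|^2$ for such $x$.

**All parameters.** Given $r\in\mathcal I_\gamma$, let $r'$ be the nearest grid point of the same sign with $|r'|\ge|r|$.

- If $\lambda(r)\ge\omega$, then $\mathcal H_r-\mathcal H_{r'}=O(\omega^2\log n)$.
- If $\lambda(r)<\omega$, then $\lambda(r')=\omega$, and (2) gives $\mathcal H_r\succeq\mathcal H_{r'}-O(\omega\log n)I$.

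Each error is negligible against the corresponding lower bound at $r'$. So these lower bounds also hold for $\mathcal H_r+W(r')$.

In Setting I, $W(r')=(P/r'-I)_+$, whose rank is at most the $j$ of Theorem 1. In Setting II, $W(r')$ is bounded above by $O(1/n)I$ plus a matrix of rank at most
$$\#\{p:r'a_p>1-\gamma/2\}\le\#\{p:ra_p>1-\gamma\}.$$
The min-max principle, together with positivity on the small components, gives $s_{j+1}(H_r)>0$. When $|r|\ge1+\gamma$, the first case gives $s_{j+1}(H_r)\gtrsim n^{-\varepsilon}$. Since $\varepsilon$ is arbitrary, (1) follows. ∎

## 5. Comments and Conclusions

Inside the bulk and away from its edge, the sign of a Bethe-Hessian eigenvalue is a reliable statistic. Under Assumption 1, the non-positive eigenvalues never outnumber the eigenvalues of $P/r$ above one. Under Assumption 2, the first zeros $\zeta_p$ consistently estimate $c/\nu_p$ for every positive $\nu_p$ above the Kesten–Stigum threshold.

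Three questions are not settled here.

1. We do not treat $|r|=\sqrt\rho+o(1)$. Simulations reported by Dong and McKenzie (2026a) suggest that an extra negative eigenvalue appears there with non-vanishing probability.
2. We locate all zeros in $\mathcal I_\gamma$, but do not exclude repeated crossings within the $o(1)$ window around a point of $\mathcal Z$.
3. We do not describe the null vectors of $H_{\zeta_p}$.

## Appendix A. A Trace Inequality

**Lemma 11.** *Let $m\ge4$ be even, and put $\phi_i(x)=b_i^T\Gamma^xb_i$. In a kept trial,*
$$\begin{aligned}\mathrm{tr}\,\Gamma'^m\le{}&\mathrm{tr}\,\Gamma^m+2mX\,b_i^T\Gamma^{m-1}b_j-2^{-m-2}X^2\big(q_j\phi_i(m-1)+q_i\phi_j(m-1)\big)\\&+O_m(X^2)\big(\phi_j(0)\phi_i(m-2)+\phi_i(0)\phi_j(m-2)\big).\end{aligned}$$

*Proof.* The function $\phi_i$ is log-convex, and $\phi_i(-1)\le R_{ii}\le1$. Thus
$$\phi_i(x)\le\phi_i(y)^{(x+1)/(y+1)}\qquad(0\le x\le y). \tag{10}$$
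Let $Z=XFJF^T$ and $z_i=3\cdot2^{-m-2}X^2q_j$, and define $z_j$ symmetrically. By (4), $0\preceq\Gamma'\preceq\Gamma+Z-2^{-m}\Omega$. Monotonicity and convexity of the trace give
$$3\,\mathrm{tr}\,\Gamma'^m\le\mathrm{tr}(\Gamma+3Z)^m+\mathrm{tr}(\Gamma-z_ib_ib_i^T)^m+\mathrm{tr}(\Gamma-z_jb_jb_j^T)^m.$$

Expand the second trace. A word with $l\ge2$ rank-one factors has modulus $z_i^l\prod_s\phi_i(x_s)$, where $\sum_s(x_s+1)=m$. By (10), this is at most $z_i^2\phi_i(m-1)$. Since $z_i\le2^{-m}$, the second trace is at most $\mathrm{tr}\,\Gamma^m-z_i\phi_i(m-1)$. The third trace is treated in the same way.

For the first trace, rescale $b_i$ and $b_j$ by reciprocal factors so that their norms agree. This leaves $Z$ unchanged. Set
$$\phi=\frac{\|b_j\|}{\|b_i\|}\phi_i+\frac{\|b_i\|}{\|b_j\|}\phi_j.$$
A word with $l\ge2$ factors $Z$ has trace of modulus at most
$$X^2\prod_{s=1}^l\phi(x_s)\le X^2\phi(0)^{l-1}\phi(m-l)\le X^2\big(\phi(0)\phi(m-2)+\phi(0)^m\big).$$
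The first inequality is log-convexity, with $\sum x_s=m-l$. The second integrates $\phi(0)^{l-2}g^{m-l}\le g^{m-2}+\phi(0)^{m-2}$ against the spectral measure defining $\phi$.

Finally,
$$\phi(0)\phi(m-2)=2\big(\phi_j(0)\phi_i(m-2)+\phi_i(0)\phi_j(m-2)\big).$$
The term $\phi(0)^m=2^m(\phi_i(0)\phi_j(0))^{m/2}$ is bounded by a constant times the same expression, because $\phi_i(0)^{m-1}\le\phi_i(m-2)$ by (10). ∎

## Appendix B. Proof of Lemma 7

For a small constant $\epsilon>0$, put $\psi(q)=\min(q_+/\epsilon,1)$. If $x=\kappa\sum_jy_j$ with $0\le\kappa\le1$ and $y_j\ge0$, then
$$\psi\Big(\frac x{1+x}\Big)\ge1-\prod_j\big(1-(1-\epsilon)\kappa\psi(y_j)\big). \tag{11}$$
Indeed, either the left side equals $1$, or $x/(1+x)\ge(1-\epsilon)x$.

**A preliminary bound.** Let $\mathsf M=\mathcal H(\tau_0)+Q+\tau_0tP+\omega I$. Run the process with $\omega_0=\omega/4$, and set $\Sigma=\kappa_t\sum_{e\text{ skipped}}E_eE_e^T$ at time $\tau_0$. By Proposition 5 and Lemma 6, with probability $1-O(n^{-1/2})$,
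$$\mathsf M\succeq M-\Sigma+\tfrac\omega2I,\qquad M-\Sigma\succ0.$$
The diagonal entries of $(M+\frac\omega2I)^{-1}$ are at most $1/(1+\omega/2)$. Subtracting $\Sigma$ increases this inverse by a positive semidefinite matrix of rank at most $2\omega^{-51}$ and norm at most $2/\omega$. Therefore
$$\mathsf M\succeq\tfrac\omega2I,\qquad(\mathsf M^{-1})_{jj}\le1-\tfrac\omega4\ \text{ for all but }n^{1/10}\text{ indices }j. \tag{12}$$

Obtain $\mathsf M^{(i)}$ by deleting the edges at $i$, and then row and column $i$. It is independent of those edges. It also satisfies (12) with probability $1-O(n^{-1/2})$: condition on $i$ being isolated, which has probability bounded below.

**Concentration.** Define
$$y_j=1-\mathrm{Re}\big[(\mathsf M+\mathrm in^{-1/5}I)^{-1}\big]_{jj},$$
and define $y_j^{(i)}$ likewise from $\mathsf M^{(i)}$. Under (12), removing the imaginary shift changes these numbers by at most $n^{-1/3}$.

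By the rank of the perturbation, adding an edge changes $y$ by $O(n^{1/5})$ in $\ell^1$. For the same reason, $\sum_{j\ne i}|y_j-y_j^{(i)}|=O(n^{1/5}(1+d_i))$. By the Poisson Poincaré inequality, any combination of the $\psi(y_j)$ with coefficients $O(1/n)$ has variance $O(n^{-3/5})$.

**The cavity inequality.** Outside an event of probability $O(n^{-1/4})$, both matrices satisfy (12) and the following hold.

- Vertex $i$ has at most $\log n$ neighbours, and they are distinct.
- Each neighbour $j$ has $y_j^{(i)}\ge\omega/4$.
- The entries of $(\mathsf M^{(i)})^{-1}$ between distinct neighbours are at most $n^{-1/4}$ in modulus.

The last point holds because the squared Frobenius norm of this inverse is at most $4n/\omega^2$.

Row $i$ of $Q+\tau_0tP$ has norm $O(n^{-1/2})$. Consequently, for any $x$ with $x_i=1$,
$$x^T\mathsf Mx\ge1+\sum_{j\sim i}\Big[\frac{x_j^2}{1-\tilde y_j}+(1,x_j)\,h(t)\,(1,x_j)^T\Big],$$
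where $\tilde y_j=y_j^{(i)}-n^{-1/5}=(1-o(1))y_j^{(i)}$. The minimum of each bracket is $t^2\tilde y_j/(1-t^2\tilde y_j)\ge t^2\tilde y_j$. Hence
$$y_i\ge\frac{t^2\sum_j\tilde y_j}{1+t^2\sum_j\tilde y_j}.$$

Let $\Psi_i=\mathbb E\psi(y_i)$. Apply (11), average over the Poisson edges at $i$, and use the concentration bounds. This gives
$$\Psi_i\ge1-\exp\big(-\kappa(P\Psi)_i\big)-O(n^{-1/4}),\qquad\kappa=(1-2\epsilon)\tau_0t^2.$$
Since $r\in\mathcal I_\gamma$, we can fix $\epsilon$ so that $\kappa\rho\ge1+\gamma/4$.

Average against the Perron vector of $P$, normalized to have sum one. Its entries are of order $1/n$ by Assumption 1. The resulting average $\bar\Psi$ satisfies
$$\bar\Psi\ge(1+\gamma/4)\bar\Psi-O(\bar\Psi^2)-O(n^{-1/4}).$$
By (12), $\bar\Psi\gtrsim\omega\gg n^{-1/4}$. This forces $\bar\Psi\gtrsim1$. Chebyshev's inequality and (12) now give $n-\mathrm{tr}\,\mathsf M^{-1}\gtrsim n$ with probability $1-O(n^{-1/2})$.

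**Back to the process.** Take $\omega_0=\omega$. By Proposition 5, $M(\tau_0)$ differs from $\mathsf M$ by a matrix of norm $o(\omega)$ and a matrix of rank at most $2\omega^{-51}$. Interlacing yields
$$\mathrm{tr}\,\Gamma(\tau_0)\le(1+o(1))\,\mathrm{tr}\,\mathsf M^{-1}+2\omega^{-72}.$$
Proposition 5(i) carries the resulting bound to all later times. ∎

## Appendix C. Proof of Lemma 9

### C.1 The Limiting Tree

The graph $\mathcal G(\tau)$ converges locally in probability to a marked tree $T$ with root $o$ (see van der Hofstad, 2024). Non-root weights are size-biased, and a vertex of weight $\theta$ has $\mathrm{Poisson}(\tau c\theta)$ children. The labels form a stationary Markov chain with transition matrix $C\Pi/c$, independently of the tree and weights. Thus
$$\mathbb E[v_p(\sigma_i)v_{p'}(\sigma_j)\mid T,\theta]=\mathbf 1_{p=p'}\,a_p^{\mathrm{dist}(i,j)}. \tag{13}$$

We use local convergence only for functions of fixed-radius balls that, together with their $r$-derivatives, are bounded by a polynomial in the ball size. Ball sizes have bounded moments, so averages of such functions converge.

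The convergence is uniform in $r$, by the derivative bound. It is also uniform in $\tau$, because the expected fraction of balls that change during a time interval is at most proportional to its length.

Changing signs on alternate levels of $T$ replaces $(r,a_p)$ by $(-r,-a_p)$. In the tree computations we may therefore assume $r\ge1$ and $a:=a_p>0$. We also have $r^2\le(1-\gamma/2)c\Phi<\tau c\Phi$.

For a potential $V\ge0$, put $\mathcal D=r^2-1+V+D$. When $r>1$ or $V>0$, define the Green function
$$G_V=\sum_{m\ge0}(r\mathcal D^{-1}A)^m\mathcal D^{-1}.$$
It has the standard factorization
$$G_V(o,j)=G_V(o,o)\prod_{v\in(o,j]}w_v,\qquad w_v=\frac r{\mathcal D_v-r\sum_{v'\text{ child of }v}w_{v'}}.$$
The weights are the increasing limit of this recursion started from zero, which also makes sense for $r=1$ and $V=0$. They lie in $[0,1/r]$ and increase to their values at $V=0$ as $V\downarrow0$. With $y_v=1-rw_v$,
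$$G_V(o,o)=\Big(r^2-1+V_o+\sum_{v\sim o}y_v\Big)^{-1}.$$

For $V=0$, summing over the children of $v$,
$$y_v=\frac{\sum y_{v'}}{r^2+\sum y_{v'}},\qquad w_v\sum y_{v'}=ry_v. \tag{14}$$
This is the conductance recursion of the $r^2$-biased random walk (Lyons, Pemantle and Peres, 1996).

Iterate (11), starting from $y=1$. This shows that $\mathbb E\psi(y_v)$ is at least the survival probability of the subtree under percolation with parameter $(1-\epsilon)/r^2$. For small $\epsilon$ this is positive, so $\mathbb Ey_v>0$. The probability that $y_v=0$ is then a fixed point below $1$ of the offspring generating function. Hence $y_v>0$ almost surely on infinite subtrees.

### C.2 The Growth Rate of the Weights

Consider descending paths $v_1,\dots,v_{L+1}$ from a non-root vertex $v_1$. Let $\varpi=w_{v_1}\cdots w_{v_L}$. Let $\varpi^0$ be the same product, recomputed with $w_{v_{L+1}}$ replaced by zero. It does not depend on the subtree at $v_{L+1}$. Define $W_L(V)=\mathbb E\sum_{\rm paths}\varpi^0$.

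The number $1/\varpi^0$ is the determinant of an $L\times L$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal entries at least $r+1/r\ge2$. The last diagonal entry of its inverse is therefore at most $L/(L+1)$. To obtain $1/\varpi$, subtract $w_{v_{L+1}}\le1$ from the last diagonal entry of the matrix. It follows that
$$\varpi^0\le\varpi\le(L+1)\varpi^0.$$

For $V=0$, (14) gives $\sum_{\rm paths}\varpi\,y_{v_{L+1}}=r^Ly_{v_1}$. Take expectations and cancel $\mathbb Ey_v>0$:
$$\frac{r^L}{L+1}\le W_L(0)\le r^L. \tag{15}$$
This exact growth rate is the origin of the threshold $ra_p=1$.

### C.3 Stable Directions

Suppose $ra\le1-\gamma/2$. With $V=0$, put
$$\mathcal S=\sum_ja^{\mathrm{dist}(o,j)}\prod_{v\in(o,j]}w_v.$$
By (15), $\mathbb E\mathcal S\le1+c\sum_{L\ge0}(L+1)(ra)^L=O(1)$.

Fix $L$, $K$ and a constant potential $V=z>0$. Define $f_p$ on the graph as follows.

- On tree components with at most $L$ vertices, set $f_p=\mathcal H^{-1}u_p$. There $(\mathcal H^{-1})_{ij}=t^{\mathrm{dist}(i,j)}$.
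- Elsewhere, set $f_p=(r^2-1)g_K$, where $g_K=\sum_{m<K}(r\mathcal D^{-1}A)^m\mathcal D^{-1}u_p$.

The residual $\mathcal Hf_p-u_p$ vanishes on the small trees. Elsewhere it equals
$$-zg_K-\mathcal D(g_{K+1}-g_K). \tag{16}$$
Both $f_p$ and the residual are local and flat, and they extend continuously to $|r|=1$.

By (13), $f_p^Tu_{p'}\to0$ for $p'\ne p$. Since $(r^2-1)G_V(o,o)\le1$, the limit of $f_p^Tu_p$ lies between $0$ and a constant times $\mathbb E\mathcal S$. This gives a constant $\chi$ independent of $L,z,K$.

It remains to make the limiting norm of (16) small. All kernels and correlations involved are nonnegative.

*First term.* The resolvent identity gives $zG_z^2\le2G_{z/2}$ entrywise. By (13) and mass transport, the limiting squared norm of $zg_K$ off the small trees is at most a constant times
$$\mathbb E\big[\mathbf 1_{|T|>L}\,zG_{z/2}(o,o)\,\mathcal S\big].$$
The factor $zG_{z/2}(o,o)$ is at most $2$, and it tends to zero on infinite trees as $z\downarrow0$. So this bound is small for large $L$ and then small $z$, uniformly in $K$.

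*Second term.* Using the weights for $V=z$, let
$$\mathcal T=\sum_{j,j'}a^{\mathrm{dist}(j,j')}\prod_{v\in(o,j]}w_v\prod_{v\in(o,j']}w_v.$$
The preceding computation shows that $\mathbb E[G_z(o,o)^2\mathcal T]<\infty$.

Let $\mathcal T_v$ be the part of this sum with both indices in the subtree of a child $v$ of $o$. These variables are i.i.d. and independent of $d_o$. On $\{d_o=1\}$ we have $G_z(o,o)\ge1/(r^2+z)$, so $\mathbb E\mathcal T_v<\infty$.

By Cauchy–Schwarz, $\mathcal T\le(1+d_o)(1+\sum_v\mathcal T_v)$. Hence $\mathbb E[\mathcal D_o^2\mathcal T]<\infty$. The kernel of $g_{K+1}-g_K$ tends to zero pointwise and is bounded by $G_z$, and $G_z(o,o)\le1/z$. By dominated convergence, the second term of (16) vanishes as $K\to\infty$.

For fixed $L,z,K$, the limiting residual norm is continuous in $(r,\tau)$. The stable parameter set, with $|r|=1$ included, is compact. So finitely many triples $(L,z,K)$ suffice, which proves the uniform statement.

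### C.4 Unstable Directions

Suppose $ra>1$ and $\tau=1$. Put $\mathcal D_0=r^2-1+D$ and $V=z\mathcal D_0$. By (15) and monotone convergence, we can choose $L$ and then $z>0$ so that $a^LW_L(V)>1$.

Cut a long path into blocks of length $L$, and bound the product in each block from below by $\varpi^0$. Independence of subtrees gives
$$\mathbb E\sum_{\mathrm{dist}(o,j)=mL+1}G_V(o,j)\gtrsim W_L(V)^m.$$
Therefore $\mathbb E\sum_jG_V(o,j)a^{\mathrm{dist}(o,j)}=\infty$.

On the graph, let $\mathcal N=r\mathcal D_0^{-1/2}A\mathcal D_0^{-1/2}$ and $\tilde u_p=\mathcal D_0^{-1/2}u_p$. We have $\|\mathcal N\|\le|r|$. By local convergence and (13), the spectral measure of $\mathcal N$ at $\tilde u_p$ converges to a measure with nonnegative moments $\mathsf m_l$. The mixed moments for $p\ne p'$ tend to zero.

The divergence above says that $\sum_l(1+z)^{-l}\mathsf m_l=\infty$. So the support of the limit has radius at least $1+z$. Since the odd moments are nonnegative, its right endpoint is also at least $1+z$. Hence there is a polynomial $\varphi_p$ such that $(1-x)\varphi_p(x)^2$ has negative integral.

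The form $H_r$ is then asymptotically diagonal and negative on the vectors $\mathcal D_0^{-1/2}\varphi_p(\mathcal N)\tilde u_p$, whose norms are bounded. The same polynomials work for nearby $r$. Compactness gives the first assertion of Theorem 2(b).

It remains to show that $s_1(H_r)<0$ for $r$ in a fixed interval $(1,1+\gamma_0]$. Larger $r$ are covered by the above argument with $p=1$.

Let $x$ be the indicator of the components with more than $L$ vertices. Then
$$x^TH_rx=(r-1)\sum_ix_i(r+1-d_i).$$
Let $\mathsf q<1$ be the extinction probability of a non-root subtree, and let $U=c\theta(1-\mathsf q)$. Using $\mathsf q=\mathbb E[\theta e^{-U}]$, we find
$$\mathbb E\big[(d_o-2)\mathbf 1_{|T|=\infty}\big]=\mathbb E\big[U(1+e^{-U})-2(1-e^{-U})\big]>0.$$
So for large fixed $L$ and small $\gamma_0$, w.h.p. $x^TH_rx<0$ on the whole interval. ∎

## References

- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
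- C. Bordenave, M. Lelarge, L. Massoulié. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.*, 2018.
- S. Coste, Y. Zhu. Eigenvalues of the non-backtracking operator detached from the bulk. *Random Matrices Theory Appl.*, 2021.
- L. Dall'Amico, R. Couillet, N. Tremblay. A unified framework for spectral clustering in sparse graphs. *J. Mach. Learn. Res.*, 2021.
- D. Dong, T. McKenzie. The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672, 2026a.
- D. Dong, T. McKenzie. Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802, 2026b.
- L. Gulikers, M. Lelarge, L. Massoulié. Non-backtracking spectrum of degree-corrected stochastic block models. *ITCS*, 2017.
- R. van der Hofstad. *Random Graphs and Complex Networks*, Volume 2. Cambridge University Press, 2024.
- C. M. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms*, 2017.
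- R. Lyons, R. Pemantle, Y. Peres. Biased random walks on Galton–Watson trees. *Probab. Theory Related Fields*, 1996.
- A. Saade, F. Krzakala, L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NIPS*, 2014.
- L. Stephan, L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.*, 2022.
- L. Stephan, Y. Zhu. Community detection with the Bethe-Hessian. *COLT*, 2025.
- J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
- Y. Watanabe, K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. *NIPS*, 2009.
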